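# Norm, Dimensionality, and the Oracle Risk: A Short Proof of the Three Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Srebro showed that the excess risk of optimally regularized componentwise least squares has a deterministic high-dimensional limit, and that this limit passes through three learning regimes. Since the regularization is tuned on the data, the risk must concentrate at all levels of regularization at once. How much work does this uniformity take? We show that the fundamental theorem of calculus and the Cauchy–Schwarz inequality are enough. The proof weakens the assumption on the signal and gives a finite-sample bound. The three regimes then follow from one algebraic identity. We also identify a noise condition left implicit in the original statement, and determine exactly when the limit holds without it.

## 1. Introduction

The excess risk of a linear predictor can be governed by a norm at one sample size and by the dimensionality at another. Liang & Srebro (2010) made this precise for the componentwise least-squares estimator. Their main theorem (their Proposition 2) says that when an oracle picks the regularization parameter $\lambda$, the excess risk converges to the infimum of a deterministic bias–variance curve. Their Proposition 3 extracts three regimes from that infimum.

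The difficulty is uniformity over $\lambda\in[0,\infty)$. The original proof, the only one we know of, writes the risk through auxiliary functions of $2d$ random perturbations. It bounds a gradient on the event that all the perturbations are small, applies the mean value theorem, controls that event by tail and union bounds, and treats a remainder by the law of large numbers. Must all the coordinates really be controlled at once?

In this paper we show that they need not be. In suitable variables, the error in each coordinate is a ratio of two convex combinations. Convexity disposes of the denominators, and one integration in $\lambda$ handles the numerators (Section 2.3). The only inputs are moments of Gaussian and $\chi^2$ variables. We then derive the regimes without the original four-case optimization (Section 2.4).

**Notation** For a random variable $Z$, let $\|Z\|=(\mathbb E Z^2)^{1/2}$. Convergence in probability is written $\xrightarrow{P}$. Constants in $O(\cdot)$ are absolute. Suprema and infima over $\lambda$ range over $[0,\infty)$.

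## 2. Componentwise Linear Regression

### 2.1. Setup

We use the model and estimator of Liang & Srebro (2010). Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(\tau_1^2,\dots,\tau_d^2)$. We take all $\tau_j>0$, since a coordinate of zero variance does not affect the risk. The response is $Y=\langle X,\beta^*\rangle+W$, with $W\sim\mathcal N(0,\sigma^2)$ independent of $X$. From $n$ independent copies, form

$$\hat\tau_j^2=\frac1n\sum_{i=1}^n \big(X^{(i)}_j\big)^2,\qquad \hat S_j=\frac1n\sum_{i=1}^n X^{(i)}_jW^{(i)}.$$

The *componentwise estimator*, its excess risk, and the *oracle* excess risk are

$$\hat\beta_j^\lambda=\frac{\hat\tau_j^2\beta_j^*+\hat S_j}{\hat\tau_j^2+\lambda},\qquad E_n^\lambda=\sum_{j=1}^d\tau_j^2(\hat\beta_j^\lambda-\beta_j^*)^2,\qquad E_n^*=\inf_\lambda E_n^\lambda. \tag{1}$$

We will compare $E_n^\lambda$ with the deterministic curve

$$\mathcal E_n^\lambda=\sum_{j=1}^d\Bigg[\underbrace{\frac{\lambda^2\beta_j^{*2}\tau_j^2}{(\tau_j^2+\lambda)^2}}_{\text{squared bias}}+\underbrace{\frac{\sigma^2\tau_j^4}{n(\tau_j^2+\lambda)^2}}_{\text{variance}}\Bigg]. \tag{2}$$

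All problem parameters may depend on $n$. We show this dependence only when taking limits.

### 2.2. Preliminary Analysis

Introduce the rescaled quantities

$$b_j=\tau_j\beta_j^*,\qquad z_j=\frac{\hat S_j}{\tau_j},\qquad s_j=\frac{\hat\tau_j^2}{\tau_j^2},\qquad t_j=\frac{\tau_j^2}{\tau_j^2+\lambda},\qquad v=\frac{\sigma^2}{n}.$$

Only $t_j$ depends on $\lambda$, and it decreases from $1$ to $0$. Substituting into (1) gives $\tau_j(\hat\beta_j^\lambda-\beta_j^*)=N_j/Q_j$, where

$$N_j=t_jz_j-(1-t_j)b_j,\qquad Q_j=t_js_j+(1-t_j).$$

Hence

$$E_n^\lambda=\sum_j\frac{N_j^2}{Q_j^2},\qquad \mathcal E_n^\lambda=\sum_j\big[(1-t_j)^2b_j^2+t_j^2v\big]. \tag{3}$$

Next we record a few moments, taking $n\ge9$. Since $ns_j\sim\chi^2_n$, we have $\mathbb E s_j^{-k}=\prod_{i=1}^k(1-2i/n)^{-1}=1+O(1/n)$ for $k=2,4$. Expanding the square,

$$\|s_j^{-2}-1\|=O(n^{-1/2}). \tag{4}$$

Given the noise variables, the $z_j$ are i.i.d. $\mathcal N(0,\hat v)$ with $\hat v=n^{-2}\sum_i(W^{(i)})^2$. Here $\mathbb E\hat v=v$ and $\mathbb E\hat v^2=(1+2/n)v^2$. Writing $\xi_j=z_j^2-v$, we get for $j\neq k$

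$$\mathbb Ez_j^2=v,\qquad \mathbb Ez_jz_k=0,\qquad \|z_j^2\|\le2v,\qquad \mathbb E\xi_j^2\le3v^2,\qquad \mathbb E\xi_j\xi_k=\frac{2v^2}{n}. \tag{5}$$

By the symmetry $z\mapsto-z$, also $\mathbb E\xi_jz_k=0$ for all $j$ and $k$.

### 2.3. Asymptotic Analysis

A single quantity, the squared norm plus the rescaled dimensionality, measures the size of a problem:

$$M=\sum_jb_j^2+dv.$$

**Assumption 1** (Bounded Complexity). *The sequence of problems satisfies $\limsup_nM_n<\infty$.*

Liang and Srebro assume that $dv$ and $\sum_j|b_j|$ stay bounded. This implies Assumption 1, because $\sum_jb_j^2\le(\sum_j|b_j|)^2$.

**Proposition 1** (Oracle Limit). *Let Assumption 1 hold, and let $\mathcal E_n^\lambda\to\mathcal E^\lambda$ uniformly in $\lambda$. Put $\mathcal E^*=\inf_\lambda\mathcal E^\lambda$.*

*(a) If $\sigma_n^2/n\to0$, then $E_n^*\xrightarrow{P}\mathcal E^*$. In fact $\mathbb E|E_n^*-\mathcal E^*|\to0$.*

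*(b) If $\sigma_n^2/n\not\to0$, then $E_n^*\xrightarrow{P}\mathcal E^*$ holds if and only if $\mathcal E^*=0$.*

Part (a) is the theorem of Liang and Srebro. Their statement omits the condition $\sigma_n^2/n\to0$, but their proof relies on it. Its gradient bound treats $\sigma_n$ as bounded, and its law of large numbers needs $d_n\to\infty$. Under Assumption 1, either of these forces $\sigma_n^2/n\to0$.

Some such condition is necessary. For $d=\tau_1=\beta_1^*=1$ and $\sigma_n^2=n$, all the printed hypotheses hold with $\mathcal E^\lambda=(1+\lambda^2)/(1+\lambda)^2$. Then $\mathcal E^*=\frac12$, and the conclusion fails by (b). Part (b) is included only to show that nothing has been lost: together, the two parts prove the original statement in every case in which it is true.

The idea behind (a) is visible in (3). Whatever $\lambda$ is, $Q_j$ lies between $1$ and $s_j$, so replacing it by $1$ costs little. The remaining discrepancy $f(\lambda)$ has small variance at each $\lambda$. It also has bounded total variation, because each $t_j$ crosses $[0,1]$ only once. The identity $(f^2)'=2ff'$ multiplies the small quantity by the bounded one.

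*Proof of Proposition 1(a).* Infima of two functions differ by at most their uniform distance, so

$$|E_n^*-\mathcal E^*|\le\sup_\lambda|E_n^\lambda-\mathcal E_n^\lambda|+\sup_\lambda|\mathcal E_n^\lambda-\mathcal E^\lambda|.$$

The second term tends to zero by hypothesis. The first tends to zero in mean by the following lemma. □

**Lemma 1** (Uniform Deviation). *For every problem and every $n\ge9$,*

$$\mathbb E\sup_\lambda|E_n^\lambda-\mathcal E_n^\lambda|=O\left(\Big(\frac{M^3(M+\sigma^2)}{n}\Big)^{1/4}\right).$$

*Proof.* Expanding $N_j^2$ in (3) gives $E_n^\lambda-\mathcal E_n^\lambda=g(\lambda)+f(\lambda)$, where

$$g=\sum_jN_j^2\,(Q_j^{-2}-1),\qquad f=\sum_j\big[t_j^2\xi_j-2t_j(1-t_j)b_jz_j\big].$$

*The denominators.* Since $N_j$ lies between $-b_j$ and $z_j$, and $Q_j$ lies between $1$ and $s_j$, we have $|g(\lambda)|\le\sum_j(b_j^2+z_j^2)\,|s_j^{-2}-1|$ for every $\lambda$. By Cauchy–Schwarz, (4) and (5),

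$$\mathbb E\sup_\lambda|g|\le\sum_j(b_j^2+2v)\,\|s_j^{-2}-1\|=O(M/\sqrt n). \tag{6}$$

*The numerators.* For each fixed $\lambda$, the moments in Section 2.2 give

$$\|f(\lambda)\|^2\le3dv^2+\frac{2d^2v^2}{n}+\frac v4\sum_jb_j^2\le\frac{3M(M+\sigma^2)}{n}. \tag{7}$$

By the chain rule, $|f'|\le\sum_jL_j|t_j'|$ with $L_j=2|\xi_j|+2|b_jz_j|$, and $\|L_j\|\le4v+2|b_j|\sqrt v\le5(b_j^2+v)$. Since $f$ vanishes at infinity,

$$\sup_\lambda f^2\le2\int_0^\infty|ff'|\,d\lambda\le2\sum_j\int_0^\infty|f|\,L_j\,|t_j'|\,d\lambda .$$

Each $|t_j'|$ is deterministic and integrates to $1$. Taking expectations and applying Cauchy–Schwarz under the integral,

$$\mathbb E\sup_\lambda f^2\le2\sup_\lambda\|f(\lambda)\|\sum_j\|L_j\|\le10M\sqrt{\frac{3M(M+\sigma^2)}{n}}. \tag{8}$$

The square root of (8) bounds $\mathbb E\sup_\lambda|f|$ and has the claimed order. So does (6), since $M/\sqrt n\le(M^4/n)^{1/4}$. □

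This completes the proof of the main theorem. We now settle the remaining case, in which the noise is so large that the dimensionality cannot tend to infinity.

*Proof of Proposition 1(b).* Suppose $\mathcal E^*=0$. We have

$$N_j^2/Q_j^2\le2\big[t_j^2z_j^2+(1-t_j)^2b_j^2\big](1+s_j^{-2}).$$

Cauchy–Schwarz, (4) and (5) then give $\mathbb EE_n^\lambda=O(\mathcal E_n^\lambda)$ for every $\lambda$. Hence $\mathbb EE_n^*=O(\inf_\lambda\mathcal E_n^\lambda)\to0$.

Suppose instead $\mathcal E^*>0$. Since $v_n\not\to0$ and $d_nv_n$ is bounded, there is a subsequence on which $d_n=d$ is constant and $v_n\to\bar v\in(0,\infty)$. Along it, $s_j\xrightarrow{P}1$ and $\hat v\xrightarrow{P}\bar v$, so $E_n^0=\sum_jz_j^2/s_j^2$ converges in distribution to $\bar v\chi_d^2$. Therefore

$$P(E_n^*<\mathcal E^*/2)\ \ge\ P(E_n^0<\mathcal E^*/2)\ \to\ P(\bar v\chi^2_d<\mathcal E^*/2)>0,$$

which rules out $E_n^*\xrightarrow{P}\mathcal E^*$. □

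### 2.4. Learning Regimes

The regimes appear in the following family from Liang & Srebro (2010), which has one relevant coordinate and many irrelevant ones.

**Assumption 2** (One Relevant Coordinate). *Let $\beta_n^*=(1,0,\dots,0)^\top$ and $\Sigma_n=\operatorname{diag}(B_n^2,c_n,\dots,c_n)$, where $c_n=C_n^2/(d_n-1)$. Let $\sigma_n^2$ be bounded, and suppose that for some $\tilde B,\tilde C,\tilde d\in(0,\infty)$,*

$$B_n^2\to\tilde B^2,\qquad C_n^2\sigma_n^2/n\to\tilde C^2,\qquad d_n\sigma_n^2/n\to\tilde d .$$

Put $c=\tilde C^2/\tilde d$. The limiting curve will be

$$\mathcal E^\lambda=x^2+y^2,\qquad x=\frac{\tilde B\lambda}{\tilde B^2+\lambda},\qquad y=\frac{c\sqrt{\tilde d}}{c+\lambda}, \tag{9}$$

where $x^2$ is the squared bias and $y^2$ is the variance.

**Proposition 2** (Three Regimes). *Under Assumption 2, $E_n^*\xrightarrow{P}\mathcal E^*=\inf_\lambda\mathcal E^\lambda$, and*

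$$\tfrac14\mathcal E^{\mathrm B}\le\mathcal E^*\le\mathcal E^{\mathrm B},\qquad\text{where}\quad \mathcal E^{\mathrm B}=\min\{\tilde B^2,R,\tilde d\},\quad R=\frac{2\tilde C^2}{\tilde B\sqrt{\tilde d}} .$$

As $\lambda$ grows, the point $(x,y)$ moves from $(0,\sqrt{\tilde d})$ toward $(\tilde B,0)$. Each term of $\mathcal E^{\mathrm B}$ comes from one point of this path:

- **Random regime.** At the end of the path there is only bias, and the risk is $\tilde B^2$.
- **Regularized regime.** Where the path meets the diagonal $x=y$, the risk is at most $R$. For a fixed problem this scales as $n^{-1/2}$.
- **Unregularized regime.** At the start there is only variance, and the risk is $\tilde d$. This scales as $n^{-1}$.

*Proof of Proposition 2.* Here $v_n\to0$, $M_n\to\tilde B^2+\tilde d$ and $c_n\to c$. By (3),

$$\mathcal E_n^\lambda=B_n^2(1-t_1)^2+v_nt_1^2+(d_n-1)v_nt_2^2 .$$

This converges to (9) uniformly, because $\big|\frac{a'}{a'+\lambda}-\frac a{a+\lambda}\big|\le\frac{|a'-a|}{a}$ for $a,a'>0$. Proposition 1(a) now gives $E_n^*\xrightarrow{P}\mathcal E^*$.

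Both bounds follow from the equation of the path,

$$2xy=R\Big(1-\frac{x}{\tilde B}\Big)\Big(1-\frac{y}{\sqrt{\tilde d}}\Big), \tag{10}$$

whose two sides each equal $R\tilde B^2\lambda/[(\tilde B^2+\lambda)(c+\lambda)]$.

For the upper bound, the two ends of the path give $\mathcal E^*\le\min\{\tilde B^2,\tilde d\}$. By continuity $x=y$ for some $\lambda$, and there $x^2+y^2=2xy\le R$.

For the lower bound, fix $\lambda$. If $x\ge\tilde B/2$ or $y\ge\sqrt{\tilde d}/2$, then $x^2+y^2\ge\mathcal E^{\mathrm B}/4$. Otherwise both parentheses in (10) exceed $\frac12$, so $x^2+y^2\ge2xy\ge R/4$. □

The boundary case $\tilde C=0$ is also covered. There $\mathcal E_n^\lambda\to x^2$ for each $\lambda>0$, so $\inf_\lambda\mathcal E_n^\lambda\to0$, and Lemma 1 gives $E_n^*\xrightarrow{P}0=\mathcal E^{\mathrm B}$.

## 3. Discussion

The model, the limit, the three regimes, and the reduction to a uniform deviation bound are due to Liang & Srebro (2010). Our contribution is the argument for that bound, the identity (10), and the boundary in Proposition 1(b). Because we take expectations coordinate by coordinate, we need no union bound, and so we avoid the condition $d_n=O(n)$ used in their proof. The integration in (8) also replaces a step in which their remainder is said to be largest at $\lambda=0$. That need not hold, since the summands have both signs and shrink at different speeds.

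Uniform control over a shrinkage parameter is well studied for fixed designs, where the denominators $Q_j$ do not arise. Splitting $f$ into a quadratic and a linear form in the noise is standard there, as in Li (1986) for ridge regression and Kneip (1994) for ordered linear smoothers. Beran & Dümbgen (1998) obtain uniformity under entropy conditions, Abadie & Kasy (2017) from monotonicity in $\lambda$, and Bellec & Yang (2019) by chaining. We use instead the classical one-dimensional Sobolev inequality $\sup f^2\le2\int|ff'|$, a version of which underlies the proof of the large sieve by Gallagher (1967). It needs only second moments, so the dependence among the $z_j$ causes no trouble. We do not claim that the resulting exponent $\frac14$ is sharp.

The full ridge estimator is a separate problem, for which Liang and Srebro offered only a conjecture. Srebro et al. (2010) discuss its regimes through bounds for smooth losses. Dicker (2016) and Dobriban & Wager (2018) compute its limiting risk using random matrix theory, and the latter apply this to the question of regimes. Our argument depends on the coordinatewise form (3) and makes no claim about that estimator.
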